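\documentclass[letterpaper, journal, twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}

\begin{document}

\title{On Event-Triggered Resilient Consensus Under Bounded Attacks: A Short Cascade Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An auxiliary layer of virtual agents can protect a leader-follower network against uniformly bounded False Data Injection (FDI) attacks. A theorem of Purohit and Jain states that practical consensus is retained when the two layers exchange data only at dynamically triggered events. This paper gives a short proof. Each triggering threshold obeys a scalar differential inequality in which no agent state appears, so the network is a stable linear system with a bounded input. The argument gives an explicit ultimate bound and a positive minimum inter-event time (MIET) without assuming bounded velocities. The bound can be made arbitrarily small by raising the inter-layer gain and the damping of the virtual agents together, while lowering the thresholds. An example shows that a large gain and small thresholds alone need not suffice.
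\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}
\IEEEPARstart{N}{etworked} agents can be driven away from agreement by an adversary who adds bounded false data to their messages. One defense couples the physical agents to a layer of virtual agents that the adversary cannot reach. In the competitive interaction design of Gusrialdi, Qu and Simaan \cite{GQS}, the coupling is chosen so that it cancels in a quadratic energy function. A related design based on virtual states is given in \cite{SAAG}.

The second layer costs communication. Purohit and Jain \cite{PJ} therefore let each layer transmit only at events produced by its own dynamic trigger. Their main result, \cite[Theorem~1]{PJ}, asserts practical consensus under this scheme. Their Theorem~2 gives a positive MIET under the further assumption that the state derivatives are bounded.

The trigger belongs to the dynamic family of Girard \cite{Girard}, and has the form used for observers by Petri \emph{et al.} \cite{Petri}. All three papers add the internal variables of the trigger to a Lyapunov function of the plant. In \cite{PJ}, this involves splitting three cross terms by Young's inequality, matching the resulting coefficients to the trigger, and invoking a general ultimate boundedness theorem. That last step needs an additional argument, because the final dissipation inequality has no negative term in the internal variables. In \cite[Theorem~1]{Petri}, such a term is kept by tuning a weight and a decay rate against the trigger parameters.

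\subsection{A Description of Our Approach}
We analyze the trigger first and the network afterwards. The threshold is driven by the sampling error, and the event rule keeps the squared error below the threshold. This loop is stable on its own, whatever signal is being sampled. Hence the threshold is at most a constant plus a decaying exponential, and the variation-of-constants formula finishes the proof.

The second half of this plan is classical for thresholds prescribed in advance. Lunze and Lehmann \cite{LL} use it for constant thresholds, and Seyboth, Dimarogonas and Johansson \cite{SDJ} for a constant plus an exponential, including the exclusion of Zeno behavior. A threshold with autonomous decay between events appears in \cite[Section~V-B]{PANT}. Our contribution is to reduce the error-driven trigger of \cite{PJ} to the classical case by the single inequality \eqref{key}.

\subsection{Main Features and Contributions}
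For the model and the dynamic trigger of \cite{PJ}, and for attacks with a uniform bound $\bar D$, we obtain the following.
\begin{enumerate}[leftmargin=*]
\item[(a)] A proof of \cite[Theorem~1]{PJ}, with explicit bounds, for every parameter choice allowed there. It needs no joint Lyapunov function, no Young inequality and no upper limit on the trigger parameters. Global existence and a positive MIET come from the same argument.
\item[(b)] A justification of the claim in that theorem that the bounds are arbitrarily small. This fails in general for a fixed design, and the proof in \cite{PJ} gives no tuning that achieves it. We give one, using the standard high-gain idea and staying within the design rules of \cite{PJ}.
\end{enumerate}

\subsection{Preliminaries}
\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm of a vector and, as in \cite{PJ}, for the Frobenius norm of a matrix. The spectral norm is $\|\cdot\|_2$, the conjugate transpose of $v$ is $v^*$, and $(u,v)$ is a stacked column vector. The identity matrix is $I$ and the all-ones vector is $\pmb 1_N$. The relation $X\succ0$ means that $X$ is symmetric positive definite. Every $\limsup$ is taken as $t\to\infty$. Solutions are locally absolutely continuous and satisfy their equations almost everywhere.

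For a Hurwitz matrix $X$, let
\[
\gamma(X)\coloneqq\int_0^\infty\|e^{Xt}\|_2\,dt<\infty .
\]
Our only tool is the following textbook estimate.

\begin{lemma}\label{linear}
Let $X$ be Hurwitz and let $\dot y=Xy+u$ on $[0,T)$, with $u$ bounded. Then $y$ is bounded. If $T=\infty$, then $\limsup\|y\|\le\gamma(X)\limsup\|u\|$.
\end{lemma}

\begin{proof}
For $0\le r\le t<T$, variation of constants gives
\[
\|y(t)\|\le\|e^{X(t-r)}y(r)\|+\gamma(X)\sup\nolimits_{[r,T)}\|u\|.
\]
Take $r=0$ for the first claim. For the second, let $t\to\infty$ and then $r\to\infty$.
\end{proof}

\section{System and Attack Models and Problem Description}

\subsection{Physical Layer and Attack Model}
A leader holds a constant value $x_0\in\mathbb R$. The states $x\in\mathbb R^N$ of its followers obey
\[
\dot x=Ax+Bx_0+d,\quad A=-(\mathcal L_x+\mathcal B),\quad B=\mathcal B\pmb 1_N .
\]
Here $\mathcal L_x$ is the Laplacian of a connected undirected graph, and the nonzero diagonal $0$--$1$ matrix $\mathcal B$ marks the followers that hear the leader. Thus $A$ is Hurwitz and $A\pmb 1_N=-B$. The vector $d$ collects the injected data.

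\begin{assumption}\label{attack}
The signal $d$ is measurable and $\|d(t)\|\le\bar D$ for all $t\ge0$.
\end{assumption}

This is the bound in \cite[Assumption~1]{PJ}. If the attack is produced by state feedback or by a dynamical system, $d(t)$ denotes its value along the trajectory. Nothing else is required of the attacker's dynamics.

\subsection{Auxiliary Layer and Resultant System}
The virtual agents have states $z\in\mathbb R^N$. Let $\bar x$ and $\bar z$ be the most recently transmitted values of $x$ and $z$. With inter-layer gain $\beta>0$, the coupled system is
\begin{subequations}\label{system}
\begin{align}
\dot x&=Ax+\beta K\bar z+Bx_0+d,\\
\dot z&=Hz-\beta G\bar x+\beta G\pmb 1_Nx_0 .
\end{align}
\end{subequations}
We use the following part of the matrix selection in \cite{PJ}, which goes back to \cite{GQS}.

\begin{assumption}\label{matrices}
The matrices $K$ and $G$ are invertible, and there are $P_x,P_z\succ0$ with $K^\top P_x=P_zG$ and
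\begin{align*}
Q_x&\coloneqq-(P_xA+A^\top P_x)\succ0,\\
Q_z&\coloneqq-(P_zH+H^\top P_z)\succ0 .
\end{align*}
\end{assumption}

The choice suggested in \cite{PJ} is $H=-(\mathcal L_z+\mathcal W)$, where $\mathcal L_z$ is the Laplacian of the virtual agents and the diagonal matrix $\mathcal W$ is selected by the designer.

\subsection{Problem Description}
Put $\tilde x=x-x_0\pmb 1_N$ and $\xi=(\tilde x,z)$, and let $e_x=x-\bar x$ and $e_z=z-\bar z$ be the sampling errors. Then \eqref{system} becomes
\begin{equation}\label{error}
\dot\xi=F\xi+w,
\end{equation}
where
\[
F=\begin{bmatrix}A&\beta K\\-\beta G&H\end{bmatrix},\qquad
w=\begin{bmatrix}d-\beta Ke_z\\ \beta Ge_x\end{bmatrix}.
\]

\begin{definition}[Practical Consensus]
The system achieves practical consensus with bounds $\vartheta,\varphi>0$ if, for all initial conditions and all attacks satisfying Assumption~\ref{attack},
\[
\limsup|x_i-x_0|\le\vartheta,\quad\limsup|z_i|\le\varphi,\quad\forall i .
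\]
\end{definition}

Upper limits replace the limits written in \cite{PJ}, since an oscillating attack can prevent convergence.

\begin{problem}
Show that, under the dynamic trigger of \cite{PJ}, (a) every design achieves practical consensus with some bounds, and (b) any prescribed positive bounds are met by a suitable design.
\end{problem}

The design in (b) must be allowed to depend on the prescribed bounds, as Section~\ref{sec:example} shows.

\section{Inter-layer Event Mechanism and Stability Analysis}

\subsection{Internal Dynamics-Based Event-Triggering}
Fix positive constants $\sigma_1,\sigma_2,c_1,c_2,\Omega,\mu$. The internal variables are continuous and satisfy
\begin{subequations}\label{internal}
\begin{align}
\dot\eta&=-\eta+\sigma_1\|e_x\|^2,&\eta(0)&\ge0,\\
\dot\nu&=-\nu+\sigma_2\|e_z\|^2,&\nu(0)&\ge0 .
\end{align}
\end{subequations}
With $a_x=\beta\|P_zG\|^2/c_2$ and $a_z=\beta\|P_xK\|^2/c_1$, define the thresholds
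\begin{equation}\label{threshold}
\theta_x=\frac{\eta+\Omega}{a_x+\sigma_1},\qquad
\theta_z=\frac{\nu+\mu}{a_z+\sigma_2}.
\end{equation}
Both layers transmit at $t=0$. Afterwards,
\begin{equation}\label{event}
\begin{aligned}
&\bar x\text{ is reset to }x\text{ as soon as }\|e_x\|^2\ge\theta_x,\\
&\bar z\text{ is reset to }z\text{ as soon as }\|e_z\|^2\ge\theta_z .
\end{aligned}
\end{equation}
This is the mechanism \cite[(17)--(18)]{PJ}. That paper also requires, for some $c_3,\varepsilon>0$,
\begin{equation}\label{extra}
\begin{gathered}
c_3+\beta c_1<\lambda_{\min}(Q_x),\qquad \beta c_2<\lambda_{\min}(Q_z),\\
\Omega=\varepsilon-\frac{\|P_x\|^2\bar D^2}{c_3},\qquad
\varepsilon>\frac{\|P_zG\|^2\bar D^2}{c_3}.
\end{gathered}
\end{equation}
We do not need \eqref{extra}, but our tuning will preserve it.

Since $\dot\eta\ge-\eta$ and $\dot\nu\ge-\nu$, both internal variables stay nonnegative. The thresholds are therefore positive, and each event is followed by an interval without events, on which \eqref{system} is a linear equation with a bounded input. This defines the solution on $[0,T)$, where $T=\infty$ unless the events accumulate at a finite time $T$. By \eqref{event}, we have $\|e_x\|^2\le\theta_x$ and $\|e_z\|^2\le\theta_z$ on $[0,T)$.

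\subsection{Practical Consensus and MIET}
Define $W>0$ by
\begin{equation}\label{W}
W^2=\Bigl(\bar D+\frac{\|K\|\sqrt{\beta c_1\mu}}{\|P_xK\|}\Bigr)^2
+\frac{\|G\|^2\beta c_2\Omega}{\|P_zG\|^2}.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions~\ref{attack} and \ref{matrices} hold, and let the events of \eqref{system} be generated by \eqref{internal}--\eqref{event}.
\begin{enumerate}[leftmargin=*]
\item[(a)] Every solution exists for all $t\ge0$, is bounded, and satisfies
\[
\limsup\|\xi\|\le\gamma(F)\,W .
\]
Thus practical consensus holds with $\vartheta=\varphi=\gamma(F)W$.
\item[(b)] For $s>0$, retune the design by
\begin{equation}\label{tuning}
(\beta,\,H,\,c_1,\,c_2)\ \mapsto\ (s\beta,\ H-sI,\ c_1/s,\ c_2/s).
\end{equation}
This preserves Assumption~\ref{matrices}, and also \eqref{extra} if it held before. There are constants $C$ and $s_0$, depending only on the original design and $\bar D$, such that $\limsup\|\xi\|\le C/s$ for all $s\ge s_0$. Thus any prescribed $\vartheta,\varphi>0$ are met for large $s$.
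\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
\emph{The sampling errors are bounded.} By \eqref{internal}, \eqref{threshold} and $\|e_x\|^2\le\theta_x$,
\begin{equation}\label{key}
(a_x+\sigma_1)\dot\theta_x=\dot\eta\le-\eta+\sigma_1\theta_x=\Omega-a_x\theta_x .
\end{equation}
Hence $e^{a_xt/(a_x+\sigma_1)}(\theta_x-\Omega/a_x)$ is nonincreasing, and on $[0,T)$
\begin{subequations}\label{envelope}
\begin{align}
\|e_x(t)\|^2&\le\Omega/a_x+\theta_x(0)e^{-a_xt/(a_x+\sigma_1)},\\
\|e_z(t)\|^2&\le\mu/a_z+\theta_z(0)e^{-a_zt/(a_z+\sigma_2)},
\end{align}
\end{subequations}
the second line following in the same way. So $w$ is bounded.

\emph{The states are bounded.} Let $P=\operatorname{diag}(P_x,P_z)$ and $Q=\operatorname{diag}(Q_x,Q_z)$. Since $P_xK=G^\top P_z$, the off-diagonal blocks cancel in
\begin{equation}\label{cancel}
PF+F^\top P=-Q .
\end{equation}
If $Fv=\lambda v$ with $v\ne0$, then $2\operatorname{Re}(\lambda)\,v^*Pv=-v^*Qv<0$. So $F$ is Hurwitz. By Lemma~\ref{linear} and \eqref{error}, both $\xi$ and $\dot\xi$ are bounded on $[0,T)$.

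\emph{The events do not accumulate.} Between two consecutive transmissions of $x$, this vector moves a distance of at least $\sqrt{\Omega/(a_x+\sigma_1)}$. The corresponding distance for $z$ is $\sqrt{\mu/(a_z+\sigma_2)}$. Both move at bounded speed, so $T=\infty$.

Finally, \eqref{envelope} gives
\begin{align*}
\limsup\beta\|e_x\|&\le\sqrt{\beta c_2\Omega}/\|P_zG\|,\\
\limsup\beta\|e_z\|&\le\sqrt{\beta c_1\mu}/\|P_xK\| .
\end{align*}
Hence $\limsup\|w\|\le W$, and Lemma~\ref{linear} proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
The tuning replaces $Q_z$ by $Q_z+2sP_z$ and leaves the products $\beta c_1$ and $\beta c_2$ unchanged. It therefore preserves Assumption~\ref{matrices}, the conditions \eqref{extra} and the number $W$. In terms of the original $\beta$ and $H$, the retuned system is
\[
\dot\xi=sJ\xi+(\Lambda\xi+w),\qquad
J=\begin{bmatrix}0&\beta K\\-\beta G&-I\end{bmatrix},
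\]
where $\Lambda=\operatorname{diag}(A,H)$ and $w$ is the input of the retuned system.

The matrix $J$ is Hurwitz. Indeed, an eigenvector $(u,v)$ satisfies $\beta Kv=\lambda u$ and $-\beta Gu=(\lambda+1)v$. Then $u\ne0$ because $K$ is invertible, and
\[
\lambda(\lambda+1)\,u^*P_xu=-\beta^2(Gu)^*P_z(Gu)<0 .
\]
So $\lambda^2+\lambda+q=0$ for some $q>0$, which forces $\operatorname{Re}\lambda<0$.

Part (a) and its proof, applied to the retuned system, show that $R=\limsup\|\xi\|$ is finite and that $\limsup\|w\|\le W$. Since $\gamma(sJ)=\gamma(J)/s$, Lemma~\ref{linear} gives
\[
R\le\frac{\gamma(J)}{s}\bigl(\|\Lambda\|R+W\bigr).
\]
For $s\ge s_0\coloneqq2\gamma(J)\|\Lambda\|$, this yields $R\le C/s$ with $C\coloneqq2\gamma(J)W$.
\end{proof}

The tuning \eqref{tuning} adds no communication link. For $H=-(\mathcal L_z+\mathcal W)$, the change in $H$ only replaces $\mathcal W$ by $\mathcal W+sI$.

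The proof of (a) also contains \cite[Theorem~2]{PJ}. The bounded velocities assumed there are now a conclusion, and the lower bounds are doubled.

\begin{theorem}[Existence of MIET]
Under the hypotheses of Theorem~\ref{main}, each solution satisfies $\|\dot x\|\le M_x$ and $\|\dot z\|\le M_z$ for some finite $M_x,M_z>0$. For any such constants, the MIETs of the two layers satisfy
\begin{align*}
\tau_x&\ge\frac1{M_x}\sqrt{\frac{c_2\Omega}{\beta\|P_zG\|^2+\sigma_1c_2}},\\
\tau_z&\ge\frac1{M_z}\sqrt{\frac{c_1\mu}{\beta\|P_xK\|^2+\sigma_2c_1}} .
\end{align*}
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{main}(a) shows that $\dot\xi$ is bounded, and bounds from below the distance each layer travels between its events. Divide that distance by the speed bound.
\end{proof}

\begin{remark}[Size of the bound]\label{size}
The statement of \cite[Theorem~1]{PJ} gives no values for $\vartheta$ and $\varphi$. Its proof proposes ultimate bounds $g_1$ for $\|\tilde x\|$ and $g_2$ for $\|z\|$, where
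\begin{align*}
g_1^2&=(\varepsilon+\mu)/(\lambda_{\min}(Q_x)-c_3-\beta c_1),\\
g_2^2&=(\varepsilon+\mu)/(\lambda_{\min}(Q_z)-\beta c_2).
\end{align*}
These are the semi-axes of an ellipsoid outside which the Lyapunov function decreases. Trajectories can leave such a set, and Section~\ref{sec:example} shows that $g_1$ is not an ultimate bound in general.

For the basic design $H=K=G=A$, $P_x=P_z=I$ of \cite[Remark~2]{PJ}, and under \eqref{extra}, our bound is at most $\max\{g_1,g_2\}$. To see this, put $\ell=\lambda_{\min}(Q_x)$ and $c=\max\{c_3+\beta c_1,\beta c_2\}$. By \eqref{cancel}, $\|e^{Ft}\|_2\le e^{-\ell t/2}$, so $\gamma(F)\le2/\ell$. By the Cauchy--Schwarz inequality,
\[
W^2\le(c_3+\beta c_1)(\bar D^2/c_3+\mu)+\beta c_2\Omega\le c(\varepsilon+\mu).
\]
The claim follows from $4c/\ell^2\le1/(\ell-c)$.
\end{remark}

\section{An Analytical Example}\label{sec:example}
This example explains why \eqref{tuning} changes $H$ as well as the gain. It is not used in the proofs above.

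Take $N=1$, $A=K=G=-1$, $P_x=P_z=1$, and $H=-h$ with $h=1/16$. Let $\bar D=c_3=1$. Choose any $\beta\ge10$ and any trigger parameters with
\[
\beta c_1,\ \beta c_2,\ \Omega,\ \mu\in(0,10^{-3}].
\]
Then Assumption~\ref{matrices} holds, and so does \eqref{extra} with $\varepsilon=1+\Omega$. Moreover, $g_1^2\le1.002/0.999$, so $g_1<1.01$. The attack
\[
d(t)=\frac{9\sin\beta t+\sin3\beta t}{8}=\frac{3\sin\beta t-\sin^3\beta t}{2}
\]
satisfies $|d|\le1$. By linearity of \eqref{error}, $\tilde x$ is the sum of a decaying transient and the responses to the two parts of $w$.

\begin{itemize}[leftmargin=*]
\item \emph{Attack.} The transfer function from $d$ to $\tilde x$ is
\[
\Phi(p)=\frac{p+h}{(p+1)(p+h)+\beta^2}.
\]
At the two attack frequencies,
\begin{align*}
|\Phi(\mathrm i\beta)|&=\frac{|h+\mathrm i\beta|}{|h+\mathrm i(1+h)\beta|}\ge\frac1{1+h}=\frac{16}{17},\\
|\Phi(3\mathrm i\beta)|&\le\frac{3\beta+h}{8\beta^2-h}\le\frac1\beta\le\frac1{10}.
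\end{align*}
\item \emph{Sampling errors.} Since $F+F^\top=-2\operatorname{diag}(1,h)$, we have $\gamma(F)\le16$. By \eqref{envelope} and Lemma~\ref{linear}, the response to the sampling errors has upper limit at most $16\sqrt{\beta c_1\mu+\beta c_2\Omega}<0.023$ in norm.
\end{itemize}
Evaluating at the peaks of the first harmonic gives
\[
\limsup|\tilde x|\ge\frac98\cdot\frac{16}{17}-\frac1{80}-0.023>1.02>g_1 .
\]
So a fixed design need not meet every positive bound. With this $H$, the worst-case error exceeds $1$ however large the gain and however small the thresholds are made.

\section{Conclusions and Future Remarks}
The dynamic trigger of \cite{PJ} bounds its own sampling error, independently of the network. Under uniformly bounded attacks, practical consensus and a positive MIET then follow from the elementary estimate for a stable linear system. The same estimate shows that the tuning \eqref{tuning} reaches any prescribed accuracy.

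Inequality \eqref{key} uses no property of the agents' dynamics, so it may also be useful for nonlinear networks that are input-to-state stable with respect to sampling errors. The model studied here has no actuator saturation or transmission delay. Either would limit the usable range of $s$, and the accuracy attainable under such limits is left for future work.

\end{document}
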